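# Conformal Selective Prediction with Unbounded Risks and Unobserved Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods for selective prediction control the average risk of the instances on which a model is deployed. They need a known bound on the risk, and they divide by an observed count. We study the total deployed risk per unit of total deployed reward, capped at one, when neither risks nor rewards are observed at deployment and neither has a known bound. With $n$ labeled and $m$ test instances, we construct a threshold rule whose expected ratio is at most $\max\{\alpha,\,m/(n+m)\}$, assuming only exchangeability. Under mild conditions it converges to the oracle rule at level $\alpha$, and under smoothness its loss of reward is at most of the order of the expected largest observation divided by $n$. A matching lower bound gives a sharp transition: a distribution-free procedure can converge to the oracle if and only if the limiting test fraction $p_0$ is at most $\alpha$. Beyond that point, the largest recoverable share of the oracle's selections is exactly $\alpha/p_0$.

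## 1 Introduction

A selective predictor uses a model on some inputs and abstains on the others. Bai and Jin (2026) developed SCoRE, which makes these decisions with finite-sample control of any risk in $[0,1]$. Their instances also carry a label-dependent *reward*. It enters their analysis of power, but their guarantee divides the deployed risk by the *number* of deployed instances.

Many reported error rates instead divide one unknown total by another, and their terms have no natural upper bound. Examples are word errors per reference word, forecast error per unit of demand, and the share of claim payments handled incorrectly. We therefore ask:

> *Can we choose which test instances to deploy so that risk per unit of realized reward is controlled, when both quantities are unobserved and nothing is known about their size?*

There is reason to expect that we cannot. An unbounded mean has no nontrivial distribution-free confidence bound (Bahadur and Savage, 1956). With $n$ labeled and $m$ test instances, the largest observation falls in the test batch with probability $p=m/(n+m)$, and it alone can ruin the ratio. Setting this event aside gives a bound of about $\alpha+p$, so part of the error budget seems to be lost.

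### 1.1 Our contributions

We show that the price of unboundedness is the maximum of $\alpha$ and $p$, rather than their sum.

1. **Validity.** An explicit rule has expected ratio at most $\max\{\alpha,p\}$ for every exchangeable law, with no bound or moment condition (Theorem 4.1).
2. **Power.** The rule converges to the oracle that spends the whole budget $\alpha$. In smooth problems with $m\asymp n$, its loss of reward is $O(n^{-1+1/k})$ if $k$ moments exist, and $O(1/n)$ if the data happen to be bounded (Theorem 4.3). The rule needs to know neither fact.
3. **Optimality.** If $p\to p_0>\alpha$, no valid procedure converges to the oracle, even when validity is required only for i.i.d. data. Under exchangeability, the best recoverable share of the oracle's selections is $\min\{1,\alpha/p_0\}$ (Theorem 5.1 and Corollary 5.2).

At $\alpha=0.1$, for example, nine labels per test instance are asymptotically necessary and sufficient.

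**Paper outline.** Section 2 defines the criterion. Section 3 gives a counting rule for bounded data, and Section 4 removes the bound. Section 5 establishes optimality. Section 6 applies the counting rule to streaming test data under distribution shift. Proofs are in Appendix A.

## 2 Problem setup

### 2.1 Defining ratio deployment risk

Let $Z_i=(X_i,Y_i)$, $1\le i\le N=n+m$, be exchangeable, with $n,m\ge1$. We observe the first $n$ pairs (the calibration data) and the last $m$ features (the test data). Write $p=m/N$.

A fixed model $f$ has risk $L_i=\mathcal L(f,X_i,Y_i)\in[0,\infty)$ and reward $r_i=r(f,X_i,Y_i)\in[0,\infty)$ on instance $i$. We call $S_i=L_i+r_i$ the *size* of the instance. A fixed score $s_i=s(X_i)\in\mathbb R$ ranks the instances, and low scores are preferred.

A procedure, possibly randomized, returns decisions $\hat\psi_i\in\{0,1\}$ for $i>n$. Let $\mathcal R=\{i>n:\hat\psi_i=1\}$, and let $L(\mathcal R)$ and $r(\mathcal R)$ be the total risk and reward over $\mathcal R$. The *ratio deployment risk* is
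$$
\mathrm{RDR}=\mathbb E[\rho(\mathcal R)],\qquad \rho(\mathcal R)=1\wedge\frac{L(\mathcal R)}{r(\mathcal R)},
$$
where $0/0=0$ and $a/0=\infty$ for $a>0$. Given $\alpha\in(0,1)$, a procedure is *valid* if $\mathrm{RDR}\le\alpha$ under every exchangeable law. It is *i.i.d.-valid* if this holds under every i.i.d. law.

### 2.2 Examples of application scenarios

**Average bounded risk.** If $r\equiv1$ and $L\le1$, the RDR is the selective deployment risk (SDR) of Bai and Jin (2026). For binary $L$, it is the false discovery rate (FDR).

**Errors weighted by unknown stakes.** Let $r$ be the eventual value of a claim, and let $L$ equal $r$ if the automated decision is wrong and $0$ otherwise. The RDR is a weighted FDR whose weights are revealed only later. Since $L\le r$, the cap is inactive.

**Corpus-level error.** Taking $L$ to be edit distance and $r$ to be reference length gives the word error rate. Taking $L=|Y-f(X)|$ and $r=|Y|$ gives the weighted absolute percentage error. Both are capped at 100%.

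**Squared error.** Let $L=(Y-f(X))^2$ and $r\equiv b$. Then $b\rho(\mathcal R)$ is the deployed mean squared error, truncated once at $b$. It is at least the mean of the individually clipped errors $L_i\wedge b$, which hides the size of rare large errors. Some cap is unavoidable here, since one unseen error can be arbitrarily large.

### 2.3 Related work

**Selective conformal inference.** Conformal selection (Jin and Candès, 2023) controls the FDR. SCoRE and the post-hoc method of Zhu and Simeone (2026) treat risks in $[0,1]$. All of them divide by an observed count. The weighted FDR of Benjamini and Hochberg (1997) and the dollar-weighted labeling of Koomullil (2026) use weights known at decision time.

**Risk control.** Conformal risk control (Angelopoulos et al., 2024) and its uniform improvement (Bai and Ramdas, 2026) assume a known loss bound. Angelopoulos (2026) bounds selective classification error up to a stability term. Confidence-bound methods (Geifman and El-Yaniv, 2017; Bates et al., 2021) give high-probability guarantees using margins of order $n^{-1/2}$ or larger. For unbounded losses, Bates et al. assume a known bound on the coefficient of variation.

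**Inference for a test batch.** The closest precedent for our transition is Lee, Tchetgen Tchetgen and Dobriban (2024), who construct prediction intervals for functions such as a batch mean. They note that one baseline, which splits the calibration data into batches, is trivial when $n<m(1/\alpha-1)$. This is the condition $p>\alpha$. Our lower bound applies to all procedures. Our upper bound must also absorb the unseen maximum when ordinary errors already use the whole budget.

**Techniques.** The basic supermartingale is due to Barber and Candès (2015), with a hypergeometric form in Weinstein, Barber and Candès (2017). Replacing a bounded variable by a Bernoulli variable with the same mean is a standard device (e.g., Agrawal and Goyal, 2012). Our lower bounds use contamination in the manner of Bahadur and Savage (1956).

## 3 General strategy: counting rounded risks and rewards

### 3.1 Warm-up: binary risk

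Conformal selection estimates the number of test errors below a threshold by the number of calibration errors below it. The ratio of these counts, with one added to the denominator, is a supermartingale as the threshold decreases.

An unobserved reward calls for a second supermartingale, with the roles of test and calibration exchanged. The two can be multiplied if no instance contributes to both. We use random rounding to create this separation.

### 3.2 The counting rule

Suppose all sizes are at most $M>0$. Fix a correction $c\ge1$ and a coverage floor $\eta\in[0,1]$. Independently, give each calibration point at most one mark: a *risk mark* with probability $L_i/M$, or a *reward mark* with probability $r_i/M$.

Let $A(t)$ and $B(t)$ count the risk and reward marks among calibration points with score at most $t$. Call $t\in\mathbb R$ *feasible* if
$$
c+A(t)\le\alpha B(t)\qquad\text{and}\qquad B(t)\ge\eta B(\infty). \tag{1}
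$$
The *counting rule* deploys $x$ if $s(x)\le t$ for some feasible $t$. Let $D$ be the indicator that a feasible threshold exists.

The next proposition, proved in Appendix A.1, holds for any $\alpha>0$. Its parameter $x$ will later account for test points larger than $M$.

**Proposition 3.1.** *Fix $N=n+m$ points of size at most $M$, where $n,m\ge0$. Choose $n$ of them uniformly at random for calibration and apply the counting rule. Then*
$$
\mathbb E\Big[\frac{L(\mathcal R)}{M+r(\mathcal R)}\Big]\le\alpha. \tag{2}
$$
*Suppose also that $\eta>0$. Let $\kappa=\frac{N+1}{\eta(m+1)}$, and let $G$ be a sum of independent Bernoulli$(r_i/M)$ variables over all $N$ points. For every $x\ge0$,*
$$
\mathbb E\Big[D\Big(1\wedge\frac{x+L(\mathcal R)}{r(\mathcal R)}\Big)\Big]
\le\mathbb E\Big[\Big(\alpha-\frac{c-1}{G}+\frac{\kappa(1+x/M)}{G+1}\Big)\mathbf 1\{\alpha G\ge c\}\Big]. \tag{3}
$$

Conditioning on the unordered data, taking $x=0$ and using $\kappa\le1/(\eta p)$ settles the case of a known bound.

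**Corollary 3.2.** *If the data are exchangeable and $S_i\le M$ almost surely, the counting rule with $\eta>0$ and $c=1+1/(\eta p)$ satisfies $\mathrm{RDR}\le\alpha$.*

## 4 Ratio control without a bound

### 4.1 Construction

Without a bound, we use the largest calibration point to set the scale.

> **Algorithm 1.** *Input:* calibration data, test features, level $\alpha\in(0,1)$, floor $\eta\in(0,1]$.
>
> 1. Set $c=1+\dfrac1\eta\Big(\dfrac1p+\dfrac6{(1-p)^2}\Big)$ and $\hat M=\max_{i\le n}S_i$.
> 2. If $\hat M=0$ or $c\hat M>\alpha\sum_{i\le n}r_i$, deploy nothing and stop.
> 3. Remove one calibration point of size $\hat M$, breaking ties uniformly at random.
> 4. Apply the counting rule to the other $n-1$ calibration points with $M=\hat M$.

The algorithm takes $O(n\log n+m)$ time and is invariant to a common rescaling of risks and rewards. The following theorem is our main result. Its proof is in Appendix A.2.

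**Theorem 4.1.** *For every exchangeable law, Algorithm 1 satisfies*
$$
\mathrm{RDR}\le\max\Big\{\alpha,\ \frac m{n+m}\Big\}.
$$

Thus Algorithm 1 is valid when $p\le\alpha$. Its *thinned* version, which keeps the output with probability $1\wedge(\alpha/p)$ and otherwise deploys nothing, is always valid.

To see why a maximum appears, fix the pooled data and consider its largest point. If that point is huge, Step 2 stops whenever it lands in the calibration set. We then deploy with probability at most $p$, which bounds ordinary errors as well. If the point is moderate, it causes a small excess when it lands in the test batch. When it lands in the calibration set, it inflates $\hat M$ and makes the rule conservative. The constant $c$ is chosen so that the second effect pays for the first.

### 4.2 Asymptotic power

Now let the data be i.i.d. from a fixed law $P$. Define
$$
\Lambda_L(t)=\mathbb E[L\mathbf 1\{s(X)\le t\}],\qquad \Lambda_r(t)=\mathbb E[r\mathbf 1\{s(X)\le t\}],\qquad h=\Lambda_L-\alpha\Lambda_r.
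$$
The algorithm uses scores only through their ranks, so a non-atomic score may be taken to be uniform.

**Assumption 4.2.** The score is uniform on $[0,1]$ and $\mathbb E[S]<\infty$. There is $t^*\in(0,1)$ such that $h>0$ on $(t^*,1]$ and $h<0$ on some interval $(t^*-\delta_0,t^*)$.

The *oracle* $\psi^*(x)=\mathbf 1\{s(x)\le t^*\}$ has population ratio exactly $\alpha$, and no larger threshold meets this level. Call a sequence of procedures *consistent* if
$$
\frac1m\sum_{i>n}\mathbb P\big(\hat\psi_i\ne\psi^*(X_i)\big)\to0.
$$
The next theorem is proved in Appendix A.3. Both $m$ and $\eta$ may vary with $n$.

**Theorem 4.3.** *Suppose Assumption 4.2 holds, $\limsup\eta<\Lambda_r(t^*)/\Lambda_r(1)$, and $\varepsilon_n:=c\,\mathbb E[\hat M]/n\to0$.*

*(i) Algorithm 1 is consistent.*

*(ii) If $\Lambda_L$ and $\Lambda_r$ are twice continuously differentiable near $t^*$ and $h'(t^*)>0$, then*
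$$
\mathbb E[r_{n+1}\hat\psi_{n+1}]\ge\Lambda_r(t^*)-O(\varepsilon_n).
$$
*The same conclusions hold for the rule of Corollary 3.2, with $M$ in place of $\hat M$.*

Suppose $p\to p_0\in(0,1)$ and $\eta$ is fixed, so that $c$ is bounded. If $\mathbb E[S^k]<\infty$ for some $k>1$, then $\mathbb E[\hat M]\le(n\mathbb E[S^k])^{1/k}$ and $\varepsilon_n=O(n^{-1+1/k})$. If $S$ is bounded, then $\varepsilon_n=O(1/n)$.

To avoid choosing a floor, take $\eta=1/\log n$. Since $\mathbb E[\hat M]\le\sqrt n+n\mathbb E[S\mathbf 1\{S>\sqrt n\}]$, the condition $\mathbb E[S\log(1+S)]<\infty$ then implies $\varepsilon_n\to0$.

## 5 Optimality: a sharp limit on the test fraction

A lower bound requires that the risk can really be large. We call the problem *unbounded* if there are measurable maps $y_k$ such that, for every $x$,
$$
\mathcal L(f,x,y_k(x))\to\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\mathcal L(f,x,y_k(x))}{r(f,x,y_k(x))}\ge1. \tag{4}
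$$
This covers all the examples of Section 2.2 except the first. The following theorem is proved in Appendix A.4.

**Theorem 5.1.** *Suppose the problem is unbounded.*

*(i) For every valid procedure, every exchangeable law and every measurable $g:\mathcal X\times\mathcal Y\to[0,\infty)$,*
$$
\mathbb E\bigg[\frac{\sum_{i\in\mathcal R}g(Z_i)}{\sum_{i\le N}g(Z_i)}\bigg]\le\alpha.
$$

*(ii) If $n\to\infty$ and $p\to p_0>\alpha$, no sequence of i.i.d.-valid procedures is consistent at any $P$ satisfying Assumption 4.2.*

Taking $g\equiv1$ gives $\mathbb E|\mathcal R|\le\alpha(n+m)$, even for a model that never errs.

Define the *recall* of a procedure as $(mt^*)^{-1}\sum_{i>n}\mathbb E[\hat\psi_i\psi^*(X_i)]$. This is the share of the oracle's selections that it recovers. The next result is also proved in Appendix A.4.

**Corollary 5.2.** *Suppose the problem is unbounded, $n\to\infty$ and $p\to p_0\in(0,1)$. Let $P$ satisfy Assumption 4.2 and $\mathbb E[S\log(1+S)]<\infty$.*

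*(i) A consistent sequence of valid procedures exists if and only if $p_0\le\alpha$. The same holds for i.i.d.-valid procedures.*

*(ii) The largest limiting recall of valid procedures is $\min\{1,\alpha/p_0\}$.*

*Thinned Algorithm 1 with $\eta=1/\log n$ attains both limits simultaneously for all such $P$.*

The transition comes from the missing bound, not from the unobserved reward. With a known bound, Corollary 3.2 and Theorem 4.3 give validity and consistency at every $p_0\in(0,1)$.

## 6 Extension: streaming SDR control under distribution shift

SCoRE's procedure for the SDR needs the whole test batch before it decides. The counting rule with $c=1$ and $\eta=0$ uses neither the test features nor $m$. This gives the following result, proved in Appendix A.5.

**Corollary 6.1.** *Let $L\in[0,1]$. Let the calibration data be i.i.d. from $P$ and, independently, the test data i.i.d. from $Q$. Suppose $dQ/dP$ is proportional to a known function $w(x,y)\in[0,1]$. Run the counting rule at level $\alpha/(1-\alpha)$ with risks $wL$, rewards $w(1-L)$, $M=c=1$ and $\eta=0$. Then the SDR is at most $\alpha$ for every $m$, and at every finite stopping time determined by the deployment decisions.*

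The weight may depend on the label, because it is evaluated only at calibration points.

**Remark 6.2 (Rounding matters).** Consider the unrounded rule with $r\equiv1$ that accepts a threshold $t$ when $c+\sum_{i\le n}(L_i-\alpha)\mathbf 1\{s_i\le t\}\le0$. It fails to control the SDR for every fixed $c>0$, even without shift.

Let $s$ be uniform on $\{1,2\}$. Set $L=\alpha-4c/n$ if $s=1$, and $L\sim\mathrm{Bernoulli}(\alpha+n^{-1/2})$ if $s=2$. Threshold 1 is accepted whenever at least $n/4$ calibration scores equal 1, which has probability at least $1-e^{-n/8}$. By the central limit theorem, threshold 2 is accepted with probability bounded away from zero. The mean deployed risks at these thresholds are $\alpha-4c/n$ and $\alpha-2c/n+1/(2\sqrt n)$. Hence the SDR is $\alpha+\Omega(n^{-1/2})$ whenever $m\ge\log_2n$.

## 7 Discussion

Risk per unit of reward can be controlled without observing or bounding either quantity. Asymptotically, this costs no selections exactly when the test batch is at most an $\alpha$ fraction of the data.

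Our results are theoretical, and the constants are not optimized. At $\alpha=p=0.1$ and $\eta=1/2$, the correction is $c\approx36$, so Algorithm 1 is meant for large calibration sets. We do not claim that the rate in Theorem 4.3 is optimal. It remains open whether finite variance permits a loss of $O(1/n)$. The exact optimal recall above the transition is also open when only i.i.d.-validity is required.

## References

- Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.
- Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.
- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.
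- Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.
- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Bates, S., Angelopoulos, A., Lei, L., Malik, J. and Jordan, M. I. (2021). Distribution-free, risk-controlling prediction sets. *J. ACM* 68.
- Benjamini, Y. and Hochberg, Y. (1997). Multiple hypotheses testing with weights. *Scand. J. Statist.* 24.
- Geifman, Y. and El-Yaniv, R. (2017). Selective classification for deep neural networks. *NeurIPS*.
- Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *JMLR* 24.
- Koomullil, G. (2026). Counting under disagreement. arXiv:2611.13215.
- Lee, Y., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
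- Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory Probab. Appl.* 10.
- Weinstein, A., Barber, R. F. and Candès, E. J. (2017). A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.
- Zhu, M. and Simeone, O. (2026). Beyond fixed false discovery rates: post-hoc conformal selection with e-variables. arXiv:2604.11305.

## A Technical proofs

We repeatedly use the elementary inequality
$$
1\wedge\frac ab\le\frac{a+z}{b+z}\qquad(a,b\ge0,\ z>0). \tag{5}
$$

### A.1 Proof of Proposition 3.1

Mark all $N$ points by the rule of Section 3.2, independently of the split. The test marks are used only in the analysis. Let $F$ and $G$ be the total numbers of risk and reward marks. Steps 1–3 are conditional on all marks.

**Step 1: supermartingales.** Order the points by nondecreasing score. Among the first $k$ points, let $A_k,B_k$ count the calibration risk and reward marks, and let $A'_k,B'_k$ count the test ones. Put
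$$
\mathcal F_k=\sigma\big((A_l,B_l):l\ge k\big),\qquad U_k=\frac{A'_k}{1+A_k},\qquad V_k=\frac{B_k}{1+B'_k}.
$$
Let $K$ be the largest $k$ that ends a group of tied scores and for which $s_k$ is feasible, with $K=0$ if there is none. Then $K$ is a stopping time as $k$ decreases. Moreover, $D=\mathbf 1\{K\ge1\}$, and $\mathcal R$ consists of the test points among the first $K$.

Suppose point $k$ has a risk mark, and write $a=A_k$, $a'=A'_k$. Permuting the risk-marked points among the first $k$ preserves the conditional law of the split given $\mathcal F_k$. Thus point $k$ is a calibration point with conditional probability $a/(a+a')$, and
$$
\mathbb E[U_{k-1}\mid\mathcal F_k]=\frac{a'}{a+a'}\mathbf 1\{a\ge1\}+\frac{a'}{a+a'}\cdot\frac{a'-1}{1+a}\le U_k,
$$
while $V_{k-1}=V_k$.

If point $k$ has a reward mark, the same computation with test and calibration exchanged gives $\mathbb E[V_{k-1}\mid\mathcal F_k]\le V_k$, while $U_{k-1}=U_k$. An unmarked point changes neither process. Hence $V_k$ and $U_kV_k$ are backward supermartingales.

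**Step 2: initial values.** By Vandermonde's identity,
$$
\mathbb E[U_NV_N]=\binom Nn^{-1}\sum_{a=0}^F\sum_{b=0}^G\binom F{a+1}\binom G{b-1}\binom{N-F-G}{n-a-b}\le1
$$
and
$$
\mathbb E\Big[\frac1{1+B'_N}\Big]=\frac1{G+1}\binom Nm^{-1}\sum_{b=0}^G\binom{G+1}{b+1}\binom{N-G}{m-b}\le\frac{N+1}{(m+1)(G+1)}.
$$

**Step 3: stopping.** If $\alpha G<c$, nothing is feasible. Suppose $\alpha G\ge c$. On $\{D=1\}$, condition (1) and $B_K\le G$ give
$$
\frac{A'_K}{1+B'_K}=U_KV_K\frac{1+A_K}{B_K}\le U_KV_K\Big(\alpha-\frac{c-1}G\Big),\qquad
\frac1{1+B'_K}\le\frac{V_K\mathbf 1\{B_N\ge1\}}{\eta B_N}.
$$
Apply optional stopping, conditionally on $\mathcal F_N$ for the second bound, and then Step 2. This yields
$$
\mathbb E\Big[\frac{A'_K}{1+B'_K}\Big]\le\alpha-\frac{c-1}G,\qquad
\mathbb E\Big[\frac D{1+B'_K}\Big]\le\frac1\eta\mathbb E\Big[\frac1{1+B'_N}\Big]\le\frac\kappa{G+1}. \tag{6}
$$

**Step 4: removing the test marks.** Now condition instead on the split and the calibration marks, which determine $\mathcal R$ and $D$. Write $\mathbb E'$ for this conditional expectation.

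If $i\in\mathcal R$ has a risk mark, then $B'_K$ counts the reward marks in $\mathcal R\setminus\{i\}$. That count is independent of the mark of $i$ and has mean at most $r(\mathcal R)/M$. Jensen's inequality gives
$$
\mathbb E'\Big[\frac{A'_K}{1+B'_K}\Big]\ge\frac{L(\mathcal R)}{M+r(\mathcal R)},\qquad
\mathbb E'\Big[\frac D{1+B'_K}\Big]\ge\frac{DM}{M+r(\mathcal R)}. \tag{7}
$$
The first bounds in (6) and (7) prove (2). By (5),
$$
D\Big(1\wedge\frac{x+L(\mathcal R)}{r(\mathcal R)}\Big)\le\frac{L(\mathcal R)}{M+r(\mathcal R)}+\Big(1+\frac xM\Big)\frac{DM}{M+r(\mathcal R)}.
$$
Taking expectations and applying (7) and then (6) proves (3). ∎

### A.2 Proof of Theorem 4.1

Attach an independent uniform tie-breaker to each point and condition on the unordered collection of points. Relabel them so that $S_1\ge\dots\ge S_N$, using the tie-breakers. The calibration set is now a uniform $n$-subset. Let $J$ be its smallest index, so that $\hat M=S_J$ and point $J$ is removed. For $1\le j\le m+1$,
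$$
\pi_j:=\mathbb P(J=j)=\binom{N-j}{n-1}\Big/\binom Nn.
$$
In particular, $\pi_1=1-p$ and $\mathbb E[J]=\frac{N+1}{n+1}\le\frac1{1-p}$.

Put $T=\sum_{i\le N}r_i$ and $d=6/(\eta(1-p)^2)$. If $S_1=0$, nothing is deployed, so assume $S_1>0$.

**Case 1: $dS_1>\alpha T$.** Since $c>d$, the algorithm stops at Step 2 on $\{J=1\}$. Hence $\mathbb E[\rho(\mathcal R)]\le\mathbb P(J>1)=p$.

**Case 2: $u:=S_1/T\le\alpha/d$.** We show that $\mathbb E[\rho(\mathcal R)]\le\alpha$. We may ignore the second test in Step 2, since abstaining can only lower $\rho$.

Let $\rho_j=\mathbb E[\rho(\mathcal R)\mid J=j]$ and $T_j=\sum_{i>j}r_i$. Given $J=j$, the points $j+1,\dots,N$ have size at most $S_j$. They are split uniformly into $n-1$ calibration points and $m-j+1$ test points. If $S_j>0$, Proposition 3.1 applies to them with
$$
M=S_j,\qquad\kappa_j=\frac{N-j+1}{\eta(m-j+2)},\qquad\mathbb E[G]=\frac{T_j}{S_j}.
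$$

*The saving when $j=1$.* We have $c-1-\kappa_1\ge d$. Also, $\alpha-d/g\le\alpha^2g/(\alpha g+d)$ for $g>0$, and the right side is nonnegative, increasing and concave on $[0,\infty)$. Apply (3) with $x=0$, then Jensen's inequality with $\mathbb E[G]\le1/u$:
$$
\rho_1\le\mathbb E\Big[\frac{\alpha^2G}{\alpha G+d}\Big]\le\frac{\alpha^2}{\alpha+du}\le\alpha-\frac{du}2. \tag{8}
$$
The last step uses $du\le\alpha$.

*The excess when $j\ge2$.* If $T_j=0$, nothing is deployed and $\rho_j=0$. Suppose $T_j>0$, so that $S_j>0$. The points $1,\dots,j-1$ can be deployed only when $D=1$. They add at most $x=(j-1)S_1$ to the deployed risk and cannot reduce the deployed reward. Moreover, $1+x/S_j\le jS_1/S_j$, and
$$
\mathbb E\Big[\frac1{G+1}\Big]=\int_0^1\prod_{i>j}\Big(1-\frac{zr_i}{S_j}\Big)dz\le\int_0^\infty e^{-zT_j/S_j}dz=\frac{S_j}{T_j}.
$$
Thus (3) gives $\rho_j\le\alpha+j\kappa_jS_1/T_j$. Using $\rho_j\le1$, inequality (5) and $T\le T_j+jS_1$, we obtain
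$$
\rho_j-\alpha\le1\wedge\frac{j\kappa_jS_1}{T_j}\le\frac{j\kappa_jS_1+jS_1}{T_j+jS_1}\le j(\kappa_j+1)u. \tag{9}
$$

*Balancing the two.* For $j\ge2$ we have the identity $\pi_j\kappa_j=\pi_{j-1}/\eta$. Therefore, by (9),
$$
\sum_{j\ge2}\pi_j(\rho_j-\alpha)\le u\Big(\frac{\mathbb E[J]+1}\eta+\mathbb E[J]\Big)\le\frac{3u}{\eta(1-p)}=\pi_1\frac{du}2.
$$
Together with (8), this gives $\sum_j\pi_j\rho_j\le\alpha$.

In both cases the conditional expectation is at most $\max\{\alpha,p\}$. Averaging over the unordered data completes the proof. ∎

### A.3 Proof of Theorem 4.3

Constants below do not depend on $n$, which we take to be large.

**Step 1: conditioning on the scale.** Use uniform tie-breakers as above. Condition on the index, size and tie-breaker of the largest calibration point. Let $\mathcal B$ be the event that a fresh point outranks it, and put $\Delta=\mathbb E_P[S\mathbf 1_{\mathcal B}]$.

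The other $n-1$ points are i.i.d. from $\tilde P=P(\cdot\mid\mathcal B^c)$. Tildes denote quantities computed under this law. For any $0\le g\le S$,
$$
\mathbb E_P[g]-\mathbb E_{\tilde P}[g]=\mathbb E_P[g\mathbf 1_{\mathcal B}]-P(\mathcal B)\,\mathbb E_{\tilde P}[g].
$$
Both terms on the right lie in $[0,\Delta]$, because $S\le\hat M$ under $\tilde P$ and $S\ge\hat M$ on $\mathcal B$. Hence $\tilde\Lambda_L$ and $\tilde\Lambda_r$ are uniformly within $\Delta$ of $\Lambda_L$ and $\Lambda_r$.

By symmetry, $\mathbb E[\Delta]$ equals $\mathbb E[S_1\mathbf 1\{\text{point 1 is the largest of }n+1\}]$. This is at most the same expression with $n$ points, which is $\mathbb E[\hat M]/n$. Define
$$
\nu=\frac{n-1}{\hat M},\qquad\zeta=\frac{c\hat M}{n-1}+\Delta.
$$
Then $1/\nu\le c/\nu\le\zeta$ and $\mathbb E[\zeta]\le3\varepsilon_n$. If $\hat M=0$, set $A=B=0$. In that case $\zeta=\mathbb E[S]>0$, so it is excluded whenever $\zeta$ is small.

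**Step 2: consistency.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $k$ i.i.d. points has uniform error above $z$ with probability at most $2e^{-2kz^2}$. Its mean squared uniform error is thus at most $1/k$.

Given $A(1)$, the risk-marked scores are i.i.d. Also, $A(1)$ is binomial with mean $\nu\tilde\Lambda_L(1)$. Hence, conditionally as in Step 1,
$$
\mathbb E\sup_t|A(t)/\nu-\tilde\Lambda_L(t)|^2\le4\tilde\Lambda_L(1)/\nu.
$$
The analogous bound holds for $B$. The average $\bar r$ of the remaining $n-1$ rewards has conditional variance at most $\tilde\Lambda_r(1)/\nu$.

For small $\omega>0$, let $\mathcal E$ be the event that
$$
\zeta,\quad\sup_t|A(t)/\nu-\Lambda_L(t)|,\quad\sup_t|B(t)/\nu-\Lambda_r(t)|,\quad|\bar r-\Lambda_r(1)|
$$
are all at most $\omega$. Apply Markov's inequality to $\{\zeta>\omega/2\}$ and the second-moment bounds on its complement. This gives $\mathbb P(\mathcal E^c)\le C_\omega\varepsilon_n$.

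Fix any sufficiently small $\delta>0$. Then $h(t^*-\delta)<0$, $\min_{[t^*+\delta,1]}h>0$, and $\Lambda_r(t^*-\delta)>(\limsup\eta)\Lambda_r(1)$. For $\omega$ small enough, the following therefore hold on $\mathcal E$:

- The algorithm passes its Step 2.
- The threshold $t^*-\delta$ is feasible, so the floor in (1) holds at all larger thresholds.
- No $t\ge t^*+\delta$ is feasible.

Each decision thus differs from the oracle's with probability at most $2\delta+C_\omega\varepsilon_n$. Since $\delta$ is arbitrary, (i) follows.

**Step 3: the rate.** Put $H(t)=c+A(t)-\alpha B(t)$. On $\mathcal E$, every score below $t^*-\delta$ is deployed, as is every score $t$ within $\delta$ of $t^*$ with $H(t)\le0$.

Let $q(x)$ be the probability that $H(t^*+x)\le0$, conditionally as in Step 1. Then
$$
\mathbb E[r_{n+1}\hat\psi_{n+1}]\ge\Lambda_r(t^*)+\mathbb E[I]-O(\varepsilon_n),\qquad
I=\int_{-\delta}^\delta\big(q(x)-\mathbf 1\{x\le0\}\big)\Lambda_r'(t^*+x)\,dx.
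$$
It suffices to show that $|I|\le C\zeta$. Since $I$ is bounded, we may assume that $\zeta$ is below a small constant.

Conditionally, $H(t)-c$ is a sum of $n-1$ i.i.d. variables with values in $\{1,-\alpha,0\}$. At $t=t^*+x$, the mean and variance of $H(t)$ are
$$
c+\nu\tilde h(t)=\nu\big(h'(t^*)x+O(x^2+\zeta)\big),
$$
$$
\nu\big(\tilde\Lambda_L(t)+\alpha^2\tilde\Lambda_r(t)-\tilde h(t)^2/\hat M\big)=\nu\big(v+O(|x|+\zeta)\big).
$$
Here $v=(\alpha+\alpha^2)\Lambda_r(t^*)>0$, and we used $|\tilde h|\le\hat M$. Put $a=h'(t^*)/\sqrt v$. The ratio $z_x$ of the mean to the standard deviation satisfies
$$
|z_x-a\sqrt\nu x|\le C_0\sqrt\nu(x^2+\zeta).
$$
Take $\delta\le a/(4C_0)$. For $4C_0\zeta/a\le|x|\le\delta$, this error is at most $a\sqrt\nu|x|/2$.

We use the non-uniform Berry–Esseen theorem (Nagaev, 1965). For $k$ i.i.d. centered variables with variance $\sigma^2$ and third absolute moment $\beta$, the distribution function of the standardized sum differs from $\Phi(z)$ by at most $C\beta\sigma^{-3}k^{-1/2}(1+|z|)^{-3}$. Here $\beta\le2\sigma^2$ and $k\sigma^2\asymp\nu$. On the above range of $x$, it follows that
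$$
|q(x)-\Phi(-a\sqrt\nu x)|\le\frac{C}{\sqrt\nu(1+\sqrt\nu|x|)^3}+C\sqrt\nu(x^2+\zeta)e^{-a^2\nu x^2/8}.
$$
The right side integrates to $O(1/\nu+\zeta)=O(\zeta)$. The omitted interval has length $O(\zeta)$.

Finally, $\Phi(-a\sqrt\nu x)-\mathbf 1\{x\le0\}$ is odd for $x\ne0$, and $\Lambda_r'(t^*+x)=\Lambda_r'(t^*)+O(|x|)$. The integral of their product is therefore at most $C\int|x|\Phi(-a\sqrt\nu|x|)\,dx=O(1/\nu)$ in absolute value. Thus $|I|\le C\zeta$, which proves (ii).

For the rule of Corollary 3.2, the same proof applies with no point removed, $\Delta=0$ and $\nu=n/M$. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.2

Replacing a test label does not change the procedure's input. If we keep its internal randomness fixed, its output is also unchanged. If a deployed point $i$ has its label replaced by $y_k(X_i)$, then (4) gives $\rho(\mathcal R)\to1$ as $k\to\infty$.

**Theorem 5.1(i).** Given the data, draw one index $I\le N$ with probability proportional to $g(Z_I)$, and replace $Y_I$ by $y_k(X_I)$. Make no change if all the weights vanish. The modified data are exchangeable, so their RDR is at most $\alpha$.

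Fatou's lemma as $k\to\infty$ gives $\mathbb P(I\in\mathcal R)\le\alpha$, where $\mathcal R$ is the output on the original data. This is the claimed inequality.

**Theorem 5.1(ii).** Suppose a sequence of i.i.d.-valid procedures is consistent at $P$. For every $b>0$,
$$
\frac1m\sum_{i>n}\mathbb E\big[S_i|\hat\psi_i-\psi^*(X_i)|\big]\le b\cdot o(1)+\mathbb E[S\mathbf 1\{S>b\}],
$$
so the left side tends to zero. By the law of large numbers, $\rho(\mathcal R)\to\Lambda_L(t^*)/\Lambda_r(t^*)=\alpha$ in probability.

Fix $\lambda>0$ and put $q=\lambda/(Nt^*)$. Independently for each point with $\psi^*(X_i)=1$, replace its label by $y_k(X_i)$ with probability $q$. The modified data are i.i.d.

Let $N^*=\sum_{i\le N}\psi^*(X_i)$. Consider two disjoint events: no label is replaced, or the only replaced label belongs to a deployed test point. Validity and Fatou's lemma as $k\to\infty$ give
$$
\alpha\ge\mathbb E_P\Big[(1-q)^{N^*}\Big(\rho(\mathcal R)+q\sum_{i>n}\hat\psi_i\psi^*(X_i)\Big)\Big].
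$$
As $n\to\infty$, the nonnegative integrand tends in probability to $e^{-\lambda}(\alpha+\lambda p_0)$. Hence $\lambda p_0\le\alpha(e^\lambda-1)$. Letting $\lambda\downarrow0$ gives $p_0\le\alpha$, a contradiction. ∎

**Corollary 5.2.** Thinned Algorithm 1 is valid by Theorem 4.1. By Theorem 4.3 and the discussion following it, its recall tends to $1\wedge(\alpha/p_0)$, and it is consistent when $p_0\le\alpha$. Theorem 5.1(ii) rules out consistency when $p_0>\alpha$.

For the upper bound on recall, apply Theorem 5.1(i) with $g(x,y)=\psi^*(x)$. The ratio there lies in $[0,1]$ and equals
$$
\frac m{N^*}\cdot\frac1m\sum_{i>n}\hat\psi_i\psi^*(X_i).
$$
Since $m/N^*\to p_0/t^*$ in probability, its expectation is $p_0$ times the recall, plus $o(1)$. The limiting recall is therefore at most $\alpha/p_0$. ∎

### A.5 Proof of Corollary 6.1

The deployment function $\hat\psi(\cdot)$ depends only on the calibration data and their marks. Given these, put $\mu=\mathbb E_Q[L\mid\hat\psi(X)=1]$, with $\mu=0$ if the rule has zero $Q$-coverage. Then
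$$
\frac\mu{1-\mu}=\frac{\mathbb E_P[wL\hat\psi(X)]}{\mathbb E_P[w(1-L)\hat\psi(X)]}.
$$

Apply (2) at level $\alpha/(1-\alpha)$ with an auxiliary test sample drawn from $P$, and let its size tend to infinity. The strong law of large numbers and Fatou's lemma give $\mathbb E[\mu/(1-\mu)]\le\alpha/(1-\alpha)$. Since $x\mapsto x/(1+x)$ is increasing and concave, $\mathbb E[\mu]\le\alpha$.

Now condition on the calibration data, the marks and the entire sequence of decisions on the actual test stream. Each deployed risk has conditional mean $\mu$, and the horizon is fixed. The conditional SDR is thus at most $\mu$. Taking expectations completes the proof. ∎
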